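# Few Projections Suffice: Cone-Constrained Matrix Approximation in Every Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to fit the rows of an $n\times d$ matrix by a subspace spanned by $k$ vectors from a closed convex cone $L$, minimizing the sum of distances to a power $z\ge1$. Feldman and Tassa gave an approximation scheme for $k=1$ and asked for any algorithm with a guarantee for $k>1$. We give a scheme for every $k$ and $z$. It is given the span of $L$ and a ball in its relative interior, and otherwise accesses $L$ only through Euclidean projections, whose number is independent of $n$ and $d$. Its error is a factor $1+\varepsilon$ plus a fraction $\delta$ of the cost of the zero subspace, and its dependence on $1/\delta$ is polylogarithmic.

For $z=2$ and polynomially small $\delta$, we determine the number of projections that is necessary and sufficient. It is $\exp(\Theta(k\log(1/\varepsilon)+1/\varepsilon))$ for small $\varepsilon$, and $(\alpha/(\alpha-1))^{k/2+o(k)}$ for every fixed approximation ratio $\alpha>1$. The best ratio attainable with $\mathrm{poly}(k)$ projections is $\Theta(k/\log k)$. The lower bounds are unconditional and apply to randomized algorithms.

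For cones that need not be convex, we prove that a scheme with a dimension-independent number of projections exists if and only if $k=1$ and $z\le2$.

## 1. INTRODUCTION

A low rank approximation describes every row of a data matrix as a combination of a few basis vectors. Applications often require these vectors to be non-negative, monotone, or positive semidefinite when read as matrices. Each such requirement defines a convex cone, and projecting a single vector onto the cone is a well understood task. Finding the best $k$ vectors in it is a non-convex problem. In this paper we ask how many projections it takes to solve that problem.

### 1.1 Problem Statement

**$(L,k,z)$-subspace optimization.** Let $A\neq0$ have rows $p_1,\dots,p_n\in\mathbb R^d$, and fix $z\ge1$. Hidden constants may depend on $z$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_z$ is the $\ell_z$ norm. For matrices, $\|A\|:=(\sum_i\|p_i\|^z)^{1/z}$. The cost of a subspace $S$ is
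$$\mathrm{cost}(S):=\sum_i\mathrm{dist}(p_i,S)^z .$$

Let $L\ne\{0\}$ be a closed cone, which is convex except in Section 6. Following [10], let $\mathrm{opt}$ be the infimum of the cost over subspaces spanned by $k$ vectors of $L$. The coefficients are unrestricted. Thus, for the non-negative orthant and $z=2$, the problem is semi-nonnegative matrix factorization (semi-NMF), and not NMF with two non-negative factors.

**Approximation.** For $\delta\in(0,\frac12)$, an *$(\alpha,\delta)$-approximation* consists of $k$ vectors of $L$ whose span $S$ satisfies
$$\mathrm{cost}(S)\le\alpha\cdot\mathrm{opt}+\delta\|A\|^z .$$
Our bounds depend on $\delta$ only through $\log(1/\delta)$. When $\mathrm{opt}>0$, taking $\delta\le\varepsilon\cdot\mathrm{opt}/\|A\|^z$ makes the guarantee purely multiplicative. For example, let $A$ have $b$-bit integer entries and rank above $k$. A non-zero minor shows that its singular values satisfy $\sigma_{k+1}\ge\sigma_1^{-k}$, so $\log(1/\delta)=O(k(b+\log nd)+\log(1/\varepsilon))$ suffices.

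**Access to the cone.** We write $\Pi_C(x)$ for the point of $C$ nearest to $x$. A *call* evaluates $\Pi_L$ at one point. For convex $L$ we are also given $V:=\mathrm{Sp}(L)$, a unit vector $v_0\in L$, and a radius $r_0>0$ such that $L$ contains the ball of radius $r_0$ around $v_0$ in $V$. Section 2.1 shows how to find these with $2d$ calls if they are unknown.

Running times count real arithmetic operations, with the SVD as a primitive. A projection onto $L$ or $V$ is charged $O(d)$.

### 1.2 Related Work

**Cone constraints.** Feldman and Tassa [10] introduced the problem, gave a scheme for $k=1$, and left $k>1$ open. They access $L$ through a map on lines. The nearest-line map that they suggest can be evaluated with two calls. Our proofs do not use their lemmas.

Deshpande, Montanari and Richard [9] analyze rank-one cone-constrained PCA in a spiked model. Asteris, Papailiopoulos and Dimakis [1] treat non-negative sparse PCA by searching the top singular space and solving an easy problem for each direction. Our search over shifts descends from this idea. Gillis and Kumar [12] prove that semi-NMF is NP-hard for $k=1$ and that its infimum need not be attained. They also show that one positive vector in a subspace yields a non-negative basis, an observation that Lemma 2.2 extends to all cones.

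**General constraints.** Bhaskara, Mahabadi, Pittu, Vakilian and Woodruff [2] guess the coefficients of a coreset. Their general bound has additive error $\delta\|A\|^z$ and uses $(1/\delta)^{\mathrm{poly}(k/\varepsilon)}$ constrained regressions. They obtain multiplicative bounds for particular families, such as vectors drawn from given linear subspaces when $z=2$.

**Coresets.** A strong coreset is a set of scaled rows that preserves the cost of every $k$-subspace up to $1\pm\varepsilon$. Such sets of size $\mathrm{poly}(k/\varepsilon)$ exist and can be computed efficiently [6, 14, 16, 20]. They preserve every constrained problem but do not solve it. Our algorithms can be run on them.

**Norm maximization.** Brieden et al. [3] study maximizing a norm over a convex body given by an oracle. We borrow two devices from that literature: covering a sphere by caps, and hiding a spike outside a ball.

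### 1.3 Our results

**A scheme for every rank and power.** For every closed convex cone, we compute a $(1+\varepsilon,\delta)$-approximation with
$$(1/\varepsilon)^{O(k+\varepsilon^{-\max(2,z)})}\log^2(1/\delta)$$
calls, in time $n(d+\log n)\,2^{\mathrm{poly}(k/\varepsilon)}\log^2(1/\delta)$ (Theorem 4.2). This answers the question of [10].

**The optimal exponent for squared distances.** For $z=2$, a deterministic algorithm uses $Q=(1/\varepsilon)^{O(k)}2^{O(1/\varepsilon)}\log(1/\delta)$ calls and $O(ndk/\varepsilon+Qd)$ time (Theorem 3.6(i)). For fixed $\varepsilon$ it therefore remains polynomial up to $k=O(\log nd)$. Both exponential factors are necessary once $\delta$ is polynomially small (Theorem 5.3). For $z\ne2$ our exponents match up to a constant when $\varepsilon$ is small and $k\ge\varepsilon^{-\max(2,z)}$.

**The exact rate.** For $z=2$, a fixed ratio $\alpha>1$, and $\delta=k^{-C}$ with $C$ a large constant, the optimal number of calls as $k\to\infty$ is
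$$\left(\frac{\alpha}{\alpha-1}\right)^{k/2+o(k)}.$$
This follows from Theorems 3.6(ii) and 5.3(i). The same theorems give a polynomial time $(O(k/\log k),\delta)$-approximation for unbounded $k$, and show that no better order is possible with $\mathrm{poly}(k)$ calls.

**The role of convexity.** For arbitrary closed cones, $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ calls suffice when $k=1$ and $z\le2$. In every other case an approximation scheme needs $2^{\Omega(d)}$ calls (Theorem 6.1).

### 1.4 Overview and organization

Section 2 reduces the problem to finding one good vector and collects our tools. Section 3 treats squared distances, and Section 4 treats general powers. Section 5 proves the lower bounds for convex cones. Section 6 handles non-convex cones, and Section 7 concludes.

## 2. CANDIDATE VECTORS

### 2.1 One constrained vector is enough

**Definition 2.1.** A subspace $S$ is *admissible* if $S\subseteq V$, $\dim S\le k$, and $S\cap L\ne\{0\}$.

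**Lemma 2.2.** *Given an admissible $S$, a unit vector $v\in S\cap L$, and $\gamma>0$, one can compute $k$ vectors of $L$ whose span has cost at most $\mathrm{cost}(S)+((1+\gamma)^z-1)\|A\|^z$. Consequently, $\mathrm{opt}$ is the minimum cost of an admissible subspace.*

*Proof.* Complete $v$ to an orthonormal basis $v,s_2,\dots,s_j$ of $S$. The vectors $v+\gamma v_0$ and $v+\gamma(v_0+r_0s_i)$ lie in $L$ and span $\mathrm{Sp}(v+\gamma v_0,s_2,\dots,s_j)$. Replacing $v$ by $v+\gamma v_0$ in the expansion of $\Pi_S(p)$ moves that point by at most $\gamma\|p\|$. Hence $\mathrm{cost}^{1/z}$ grows by at most $\gamma\|A\|$. The first claim follows because $\mathrm{cost}(S)\le\|A\|^z$.

Conversely, every non-zero subspace spanned by $k$ vectors of $L$ is admissible. The minimum exists by compactness. □

The resulting vectors can be nearly parallel. This is unavoidable in general, since the infimum need not be attained.

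For $v\in L\setminus\{0\}$, let $F(v)$ be the least cost of a subspace of $V$ that has dimension at most $k$ and contains $v$. Set $F(0):=F(v_0)$. Then $\mathrm{opt}=\min_{v\in L}F(v)$. Note that the cost of any subspace of $V$ of dimension below $k$ is an upper bound on every $F(v)$.

When $V=\mathbb R^d$, computing $F(v)$ is an unconstrained problem: project the rows onto $v^\perp$ and fit a $(k-1)$-subspace there. It therefore suffices to produce a short list of *candidates* in $L$, one of which has small $F$.

If $V$ is unknown, repeat the following step $d$ times. Choose $x\neq0$ orthogonal to all recorded vectors and compute $\Pi_L(\pm x)$. If one answer is non-zero, record it. It is not orthogonal to $x$, so it is independent of the earlier vectors. Otherwise $x\perp L$, and we record $x$. The recorded vectors of $L$ form a basis of $V$, and the cone that they generate supplies $v_0$ and $r_0$.

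### 2.2 Tools

We use the following known results.

**(T1) Frequent Directions [11, 15].** In $O(nd\ell)$ time one can compute a matrix $\tilde A$ with $\ell$ rows, all in the row space of $A$, such that $0\preceq A^TA-\tilde A^T\tilde A\preceq\frac{\tau_j}{\ell-j}I$ for all $0\le j<\ell$. Here $\tau_j$ is the squared Frobenius error of the best rank-$j$ approximation of $A$.

**(T2) Unconstrained fitting [18].** For every $z\ge1$, a $(1+\varepsilon)$-optimal unconstrained $k$-subspace can be found with probability $0.99$ in time $nd\,2^{\mathrm{poly}(k/\varepsilon)}$.

**(T3) Caps.** For a unit vector $u\in\mathbb R^m$, a uniformly random unit vector $w$, and $0<\rho<1$,
$$\tfrac1{2m}(1-\rho^2)^{(m-1)/2}\le\Pr[\langle u,w\rangle\ge\rho]\le(1-\rho^2)^{(m-1)/2}.$$
Indeed, the area of the cap lies between that of its base and that of a sphere with the same radius as the base.

The next lemma describes the only way in which our algorithms for convex cones make calls.

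**Lemma 2.3 (Probe).** *Let $D\subset\mathbb R^d$ be a linear image of a convex body of dimension at most $k$. Suppose that this body has a separation oracle, lies in a given ball, and contains a ball whose radius is smaller by a factor $\kappa$. Let $a\in\mathbb R^d$ and $\xi>0$, and suppose $\|a+b\|\le\mu$ for all $b\in D$. With $O(k^2\log(2+\kappa\mu/\xi))$ calls, a procedure $\mathrm{PROBE}(D,a,\xi)$ finds $b\in D$ and $v\in L$ with*
$$\|(v-b)-\Pi_{L-D}(a)\|\le\xi .$$

*Proof.* The set $C=L-D$ is closed and convex. The convex function $b\mapsto\mathrm{dist}(a+b,L)^2$ is at most $\mu^2$ on $D$, and its minimum there is $\mathrm{dist}(a,C)^2$. One call gives its value and gradient. The ellipsoid method [4, Section 2.2] finds a point $b$ within $\xi^2$ of the minimum in the stated number of steps.

Let $v=\Pi_L(a+b)$ and $q=v-b\in C$. Then $\|q-\Pi_C(a)\|^2\le\|a-q\|^2-\mathrm{dist}(a,C)^2\le\xi^2$. □

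We call $D$ a *cell* and $a$ a *shift*. An error in the shift has only a second order effect.

**Lemma 2.4.** *For a closed convex set $C$, a point $q\in C$, and any $a,a^*$,*
$$\|a^*-\Pi_C(a)\|^2\le\|a^*-q\|^2+\|a^*-a\|^2 .$$

*Proof.* Let $u=\Pi_C(a)$, so that $\langle a-u,u-q\rangle\ge0$. Then
$$\|a^*-q\|^2\ge\|a^*-u\|^2+\|u-q\|^2+2\langle a^*-a,u-q\rangle\ge\|a^*-u\|^2-\|a^*-a\|^2.\qquad\square$$

### 2.3 Our approach: coarse cells, fine shifts

A plain net of directions would need a mesh comparable to the optimal error, so its size would be a power of $\|A\|^z/\mathrm{opt}$. We avoid this by treating two parts of the data differently.

At most $k$ directions carry much more mass than the optimal error. There we guess only a coarse convex cell, and convex optimization finds the precise point. The remaining directions have total mass $O(\mathrm{opt})$, so a small net of shifts handles them.

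The exact rate requires cells of constant diameter. The point returned by PROBE may then be far from the optimal one, and a perturbation argument no longer applies. We replace it by a monotonicity property, Lemma 3.2.

## 3. SQUARED DISTANCES

In this section $z=2$ and $0<\beta\le1/10$. In Sections 3.1–3.3 we assume that the rows lie in $V$, that $n>k$, and that
$$AA^T=\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_n).$$
Algorithm 1 arranges this. Let $\tau=\sum_{i>k}\lambda_i\le\mathrm{opt}$. We write $x\in\mathbb R^n$ as $x_H+x_T$, where $x_H$ keeps the first $k$ coordinates, and identify those coordinates with $\mathbb R^k$.

### 3.1 Moving to coefficient space

For $x\ne0$, let $g(x)$ be the minimum of $\|(I-\Pi_X)A\|^2$ over the $k$-subspaces $X\subseteq\mathbb R^n$ that contain $x$. Clearly $g(x)\ge\tau$.

**Lemma 3.1.**

*(i) For all $x\ne0$ and $v\in L$, we have $F(v)\le g(x)+\|A^Tx-v\|^2/\|x\|^2$.*

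*(ii) Some unit vector $x$ satisfies $g(x)+\mathrm{dist}(A^Tx,L)^2\le\mathrm{opt}$.*

*Proof.* (i) Let $x/\|x\|,x_2,\dots,x_k$ be an orthonormal basis of a subspace attaining $g(x)$. Put $B=xv^T/\|x\|^2+\sum_{j\ge2}x_jx_j^TA$. Then $\|A-B\|^2$ equals the right-hand side. The rows of $B$ lie in $\mathrm{Sp}(v,A^Tx_2,\dots,A^Tx_k)$, which has dimension below $k$ if $v=0$.

(ii) Let $S$ be an optimal admissible subspace, with orthonormal basis $v,s_2,\dots,s_j$ where $v\in L$. Let $B=A\Pi_S$. Choose a $k$-subspace $X$ that contains $Av$ and all $As_i$. Choose a unit vector $x\in X$ orthogonal to all $As_i$, with $\langle x,Av\rangle\ge0$. Then $B^Tx=\langle x,Av\rangle v\in L$, and
$$\mathrm{opt}=\|(I-\Pi_X)A\|^2+\|\Pi_XA-B\|^2\ge g(x)+\|A^Tx-B^Tx\|^2.\qquad\square$$

**Lemma 3.2 (Monotonicity).** *Let $\alpha\ge1$, and let $x,w\ne0$ satisfy $w_T=x_T$ and*
$$\sum_{i=j}^kw_i^2\ge\frac1\alpha\sum_{i=j}^kx_i^2\qquad\text{for all }1\le j\le k.$$
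*Then $g(w)\le\alpha\,g(x)$.*

*Proof.* The value $g(x)$ is the minimum of $\mathrm{tr}(\Lambda\Pi_N)$ over $(n-k)$-subspaces $N\subseteq x^\perp$.

First let $\alpha=1$. Then $g(x)$ is the sum of the $n-k$ smallest eigenvalues of the form $\Lambda$ restricted to $x^\perp$. By interlacing, these lie in $[0,\lambda_k]$. For $\mu<\lambda_k$, let $\nu_x(\mu)\le n-k$ count the eigenvalues of the restricted form that are below $\mu$. Then
$$g(x)=\int_0^{\lambda_k}(n-k-\nu_x(\mu))\,d\mu .$$

Consider the secular function [13] $f_x(\mu)=\sum_ix_i^2/(\lambda_i-\mu)$. For all but finitely many $\mu$ it is defined and non-zero. For such $\mu$, the vector $(\Lambda-\mu I)^{-1}x$ lies outside $x^\perp$ and is orthogonal to $x^\perp$ under the form $\Lambda-\mu I$. The value of that form on this vector is $f_x(\mu)$. By Sylvester's law of inertia,
$$\nu_x(\mu)=\#\{i:\lambda_i<\mu\}-\mathbf 1[f_x(\mu)<0].$$

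For $\mu<\lambda_k$, the weights $1/(\lambda_i-\mu)$ with $i\le k$ are positive and non-decreasing in $i$. Summation by parts gives $f_w(\mu)\ge f_x(\mu)$. Hence $\nu_w\ge\nu_x$ almost everywhere, and $g(w)\le g(x)$.

For general $\alpha$, let $G$ multiply the first $k$ coordinates by $\alpha^{-1/2}$. The first case gives $g(w)\le g(Gx)$. Let the columns of $W$ be an orthonormal basis of an optimal $N$ for $x$. The columns of $W'=G^{-1}W$ are orthogonal to $Gx$, and $W'^TW'\succeq I$. Therefore
$$g(Gx)\le\mathrm{tr}\big((W'^TW')^{-1}W'^T\Lambda W'\big)\le\mathrm{tr}(W'^T\Lambda W')\le\alpha\,g(x).\qquad\square$$

### 3.2 Cells and shifts

Let $x\in\mathbb R^k$ with $\|x\|\le1$. A convex set $D\subset\mathbb R^k$ *captures* $x$ if $x\in D$ and every $y\in D$ satisfies
$$\sum_{i=j}^ky_i^2\ge\frac1\alpha\Big(\sum_{i=j}^kx_i^2-\beta^4\Big)\qquad\text{for all }1\le j\le k.\tag{1}$$

**Lemma 3.3.** *One can construct a family $\mathcal D$ of convex bodies, each lying in the ball of radius $2$ and containing a ball of radius $\beta^4/4$, with the following properties.*

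*(i) If $\alpha=1$, then $|\mathcal D|=(1/\beta)^{O(k)}$ and every $x$ in the unit ball is captured by a member of $\mathcal D$.*

*(ii) If $\alpha>1$, then $|\mathcal D|\le(k/\beta)^{O(1/\beta^4)}(\frac\alpha{\alpha-1})^{k/2}$ and each fixed $x$ in the unit ball is captured with probability at least $9/10$.*

*Proof.* (i) Take a grid of mesh $\beta^4/(2\sqrt k)$, and use those balls of radius $\beta^4/4$ around grid points that meet the unit ball. They cover the unit ball, and a volume comparison bounds their number. If $x$ and $y$ share a ball, each sum in (1) for $y$ is smaller than that for $x$ by at most $2\|x-y\|\le\beta^4$.

(ii) Put $J=\lceil2/\beta^4\rceil+1$ and $\gamma=\beta^4/(4J)$. For each $m\le k$, draw a set $U_m$ of $\lceil2m\ln(10k)(\frac\alpha{\alpha-1})^{m/2}\rceil$ independent random unit vectors in $\mathbb R^m$. A member of $\mathcal D$ is specified by:

- a partition of $\{1,\dots,k\}$ into at most $J$ intervals $I$;
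- non-negative multiples $b_I$ of $\gamma$ with $\sum_Ib_I^2\le1$;
- vectors $u_I\in U_{|I|}$.

The member is
$$D=\{y:\|y\|\le2,\ \langle y_I,u_I\rangle\ge b_I/\sqrt\alpha\ \text{ for all }I\}.$$
It contains the ball of radius $r=1/(2\sqrt J)\ge\beta^4/4$ around the point with blocks $(b_I/\sqrt\alpha+r)u_I$. The bound on $|\mathcal D|$ holds because the interval lengths sum to $k$.

Given $x$, scan its coordinates from $k$ down to $1$, and close an interval as soon as its squared norm exceeds $\beta^4/2$. This produces at most $J$ intervals. Every suffix $\{j,\dots,k\}$ consists of whole intervals and a remainder of squared norm at most $\beta^4/2$. Obtain $b_I$ by rounding $\|x_I\|$ down to a multiple of $\gamma$.

By (T3) and a union bound, with probability at least $9/10$ every interval has a vector $u_I$ with $\langle x_I,u_I\rangle\ge\|x_I\|/\sqrt\alpha$. The corresponding $D$ contains $x$. Every $y\in D$ has $\alpha\|y_I\|^2\ge b_I^2\ge\|x_I\|^2-2\gamma$. Summing over the whole intervals of a suffix gives (1). □

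**Lemma 3.4.** *One can construct a set $\mathcal N$ of $2^{O(1/\beta)}$ vectors of norm at most $\sqrt\tau$ such that, for every unit $x$, some $a\in\mathcal N$ satisfies $\|A^Tx_T-a\|^2\le\beta\tau$.*

*Proof.* If $\tau=0$, take $\mathcal N=\{0\}$. Otherwise, in the basis of right singular vectors, $A^Tx_T$ has coordinates $\sqrt{\lambda_i}\,x_i$ for $i>k$. Their $\ell_1$ norm is at most $\sqrt\tau$.

Set to zero the coordinates with $\lambda_i\le\beta\tau/2$. At most $2/\beta$ coordinates remain. Round these toward zero to multiples of $\beta\sqrt\tau/2$. Each of the two steps contributes squared error at most $\beta\tau/2$. The outcome is described by an integer vector whose dimension and $\ell_1$ norm are both at most $2/\beta$, and there are $2^{O(1/\beta)}$ such vectors. □

### 3.3 A good candidate

**Lemma 3.5.** *Let $x$ be as in Lemma 3.1(ii). Suppose that $D$ captures $x_H$ and that $\|A^Tx_T-a\|^2\le\beta\tau$. Then the vector $v$ returned by $\mathrm{PROBE}(A^TD,a,\xi)$ satisfies*
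$$F(v)\le\alpha\big((1+6\beta)\,\mathrm{opt}+3\xi^2/\beta\big).$$

*Proof.* Write $t=\mathrm{opt}$ and $r=\mathrm{dist}(A^Tx,L)$, so that $g(x)+r^2\le t$. Let PROBE return $v$ and $b=A^Ty$ with $y\in D$. Apply Lemma 2.4 with $C=L-A^TD$, $a^*=A^Tx_T$ and $q=\Pi_L(A^Tx)-A^Tx_H$. Together with Lemma 2.3 it gives
$$\|A^T(y+x_T)-v\|\le\sqrt{r^2+\beta t}+\xi.\tag{2}$$
We next find a vector $w$ with
$$g(w)\le\alpha g(x),\qquad\|w\|^2\ge\frac{1-2\beta^2}\alpha,\qquad\|A^T(w-y-x_T)\|\le\beta\sqrt t.\tag{3}$$

*Case 1: $\lambda_k\le t/\beta^2$.* Obtain $w$ from $y+x_T$ by increasing the absolute value of coordinate $k$ by $\beta^2/\sqrt\alpha$. This adds at least $\beta^4/\alpha$ to every sum on the left of (1). Hence Lemma 3.2 applies, and $\|w\|^2\ge1/\alpha$. The image under $A^T$ moves by at most $\beta^2\sqrt{\lambda_k}\le\beta\sqrt t$.

*Case 2: $\lambda_k>t/\beta^2$.* Let $X$ attain $g(x)$. Since $\dim X=k$ and $x\in X$,
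$$t\ge g(x)\ge\lambda_k\sum_{i\le k}(1-\|\Pi_Xe_i\|^2)=\lambda_k\sum_{i>k}\|\Pi_Xe_i\|^2\ge\lambda_k\|x_T\|^2 .$$
Thus $\|x_T\|\le\beta$. Take $w=y$. By (1), $\|w\|^2\ge(1-\beta^2-\beta^4)/\alpha$. Moreover $g(w)=\tau\le g(x)$ and $\|A^Tx_T\|\le\beta\sqrt\tau$.

This proves (3) in both cases. Put $u=\sqrt{r^2+\beta t}+\beta\sqrt t$. Then $u^2\le r^2+4\beta t$ and $(u+\xi)^2\le(1+\beta)u^2+2\xi^2/\beta$. By Lemma 3.1(i), (2) and (3),
$$F(v)\le\frac{\alpha}{1-2\beta^2}\Big((1+\beta)(1+4\beta)t+\frac{2\xi^2}\beta\Big).$$
The claim follows since $\beta\le1/10$. □

### 3.4 The algorithm

**Algorithm 1** $\mathrm{CONEFIT}(A,L,k,\alpha,\varepsilon,\delta)$

1. Set $\beta:=\varepsilon/7$ and $\xi^2:=\beta\delta\|A\|^2/(6\alpha)$.
2. Project the rows onto $V$. Replace the matrix by its sketch (T1) with $k+\lceil k/\beta\rceil$ rows.
3. Using the SVD, multiply the matrix on the left by an orthogonal matrix so that $AA^T$ is diagonal and sorted.
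4. For every $D\in\mathcal D$ and $a\in\mathcal N$, obtain a candidate from $\mathrm{PROBE}(A^TD,a,\xi)$.
5. Evaluate $F$ on each candidate by an SVD, and keep the best subspace found.
6. Return the vectors of Lemma 2.2 for this subspace, with $\gamma=\delta/5$.

**Theorem 3.6.** *Let $z=2$, let $L$ be a closed convex cone, and let $0<\varepsilon\le1/2$.*

*(i) For $\alpha=1$, Algorithm 1 is deterministic and returns a $(1+\varepsilon,\delta)$-approximation using at most*
$$Q=(1/\varepsilon)^{O(k)}\,2^{O(1/\varepsilon)}\log(1/\delta)\quad\text{calls.}$$

*(ii) For $\alpha>1$, with probability at least $9/10$ it returns a $((1+\varepsilon)\alpha,\delta)$-approximation using at most*
$$Q=\Big(\frac\alpha{\alpha-1}\Big)^{k/2}(k/\varepsilon)^{O(1/\varepsilon^4)}\log(\alpha/\delta)\quad\text{calls.}$$

*In both cases the running time is $O(ndk/\varepsilon+Qd)$.*

*Proof.* Projecting onto $V$ subtracts the same non-negative number from the cost of every admissible subspace, so approximations carry back to the input. Let $A$ be the projected matrix, $\tilde A$ its sketch, and $\Gamma=A^TA-\tilde A^T\tilde A\succeq0$. Every admissible $S$ satisfies
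$$\mathrm{cost}_A(S)=\mathrm{cost}_{\tilde A}(S)+\mathrm{tr}((I-\Pi_S)\Gamma).$$
The last term is non-negative, and by (T1) it varies with $S$ by at most $\beta\cdot\mathrm{opt}$. Sketching therefore adds at most $\beta$ to the ratio. Step 3 changes no cost.

By Lemmas 3.3–3.5, Step 5 finds a subspace with ratio at most $(1+6\beta)\alpha+\beta\le(1+\varepsilon)\alpha$ and half of the allowed additive error. Step 6 adds at most the other half.

The number of calls is $|\mathcal D||\mathcal N|\cdot O(k^2\log(\alpha/(\beta\delta)))$. Steps 2–3 take $O(ndk/\varepsilon)+d\cdot\mathrm{poly}(k/\varepsilon)$ time. Each call and each evaluation of $F$ then costs $d\cdot\mathrm{poly}(k/\varepsilon)$, and this polynomial is absorbed in the stated $Q$. □

Taking $\varepsilon=1/2$ and $\alpha=1+k/\ln(k+1)$ in (ii) gives ratio $O(k/\log k)$ in polynomial time.

## 4. GENERAL POWERS

For $z\ne2$ we keep PROBE but change the cells and shifts. Let $\bar z=\max(2,z)$, let $z'$ be the exponent dual to $z$, and let $\beta\le1/13$ be a sufficiently small constant multiple of $\varepsilon$.

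### 4.1 Reduction to a full-dimensional cone

Let $N=\lceil zk/\beta\rceil$. Replace each row $p$ by the $N$ points
$$N^{-1/z}\big(\Pi_Vp,\ \mathrm{dist}(p,V)\,e_j\big)\in V\times\mathbb R^N,\qquad 1\le j\le N,$$
and replace $L$ by $L\times\mathbb R^N$. This preserves $\|A\|$. An admissible $S$ yields the admissible subspace $S\times\{0\}$, which has the same cost.

Conversely, let $\tilde S$ be admissible for the new instance, with projections $S\subseteq V$ and $S'\subseteq\mathbb R^N$. The numbers $\theta_j=\mathrm{dist}(e_j,S')^2\in[0,1]$ have average at least $1-k/N$. Before scaling, the squared distance of the $j$th copy of $p$ to $\tilde S\subseteq S\times S'$ is at least $\theta_j\,\mathrm{dist}(p,S)^2$. Since $\theta^{z/2}\ge1-z(1-\theta)$ on $[0,1]$, we get $\mathrm{cost}(\tilde S)\ge(1-\beta)\,\mathrm{cost}(S)$.

Either $S$ contains a non-zero vector of $L$, or $\dim S<k$ and we may add $v_0$ to it. Hence we assume from now on that $V$ is the whole space.

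### 4.2 Cells and shifts

Use (T2) to find an unconstrained $k$-subspace $U$ such that $B=A\Pi_U$ and $R=A-B$ satisfy $\|R\|\le2\,\mathrm{opt}^{1/z}$.

**A subspace for the shifts.** We construct a subspace $E\supseteq U$ of dimension at most $k+\lceil\beta^{-\bar z}\rceil$ such that
$$\|Ah\|_z\le\beta\|R\|\qquad\text{for every unit }h\perp E.\tag{4}$$
If $R=0$, take $E=U$. Otherwise, for each non-zero row $r_i$ of $R$, put $\hat r_i=r_i/\|r_i\|$ and $\pi_i=\|r_i\|^z/\|R\|^z$. Apply (T1) with $j=0$ and $\ell=\lceil\beta^{-\bar z}\rceil$ to the rows $\sqrt{\pi_i}\,\hat r_i$. Let $E$ be spanned by $U$ and the rows of the sketch.

Every unit $h\perp E$ has $\sum_i\pi_i\langle\hat r_i,h\rangle^2\le\beta^{\bar z}$. Hence $\sum_i\pi_i|\langle\hat r_i,h\rangle|^z\le\beta^z$, by Jensen's inequality if $z\le2$ and term by term if $z\ge2$. Since $Ah=Rh$, this is (4).

For $t>0$, let $\mathcal N_t$ be a $\beta t$-net of the ball of radius $6t/\beta$ in $E$. A grid gives such a net of size $(1/\beta)^{O(\dim E)}$.

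**Cells.** Let $Z=\{B^Tc:\|c\|_{z'}\le1\}\subseteq U$. We cover $Z$ by a family $\mathcal D$ of $(1/\beta)^{O(k)}$ polytopes $D\subseteq3Z$, each satisfying $D-D\subseteq\beta Z$.

To construct it, note that within the row space of $B$, the body $Z$ is the polar of the unit ball of the norm $f\mapsto\|Bf\|_z$. A well-conditioned basis [8], computable in $n(d+\log n)\,\mathrm{poly}(k)$ time, makes this norm Euclidean up to a factor $\mathrm{poly}(k)$. All the nets below can then be extracted from grids of size $(k/\beta)^{O(k)}$.

A symmetric $\frac12$-net of the unit sphere of this norm defines, by polarity, a polytope $K$ with $Z\subseteq K\subseteq2Z$. In the norm whose unit ball is $K$, take a maximal $\beta/8$-separated subset of a grid that is $\beta/8$-dense in $K$. By volume it has at most $(1+16/\beta)^k$ points. The translates of $(\beta/4)K$ by these points form $\mathcal D$.

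### 4.3 A good candidate

The next proof uses the fact that, outside $E$, only the length of a vector matters much. Sohler and Woodruff [19] use a principle of this kind for dimension reduction.

**Lemma 4.1.** *Let $t\ge\mathrm{opt}^{1/z}$ and $t>0$. For some $D\in\mathcal D$ and $a\in\mathcal N_t$, the vector $v$ returned by $\mathrm{PROBE}(D,a,\beta t)$ satisfies $F(v)^{1/z}\le\mathrm{opt}^{1/z}+13\beta t$.*

*Proof.* Let $S^*$ be an optimal admissible subspace, and let $B^*=A\Pi_{S^*}$. If $B^*$ has rank below $k$, every $v\in L$ has $F(v)\le\mathrm{opt}$. So assume that its rank is $k$.

*Choosing the cell.* The set $\{B^{*T}c:\|c\|_{z'}\le1\}$ is a symmetric convex body in $S^*$. Scale a non-zero $v^*\in S^*\cap L$ to lie on its boundary. Then there are $c^*$ and $f\in S^*$ with
$$v^*=B^{*T}c^*,\qquad\|c^*\|_{z'}\le1,\qquad\langle f,v^*\rangle=\|B^*f\|_z=1 .$$
Since $\|B^*-B\|\le3t$, Hölder's inequality gives
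$$\|(B^*-B)^Tc\|\le3t\|c\|_{z'}\qquad\text{for all }c.\tag{5}$$
Let $b^*=B^Tc^*\in Z$, and choose $D\in\mathcal D$ that contains $b^*$. Put $C=L-D$ and $q^*=v^*-b^*\in C$. By (5), $\|q^*\|\le3t$.

*Choosing the shift.* Write $q=q_E+q_\perp$ for the decomposition along $E$ and $E^\perp$. Let $q^\circ$ minimize
$$\|q_\perp\|^2+\beta^{-2}\|q_E-q_E^*\|^2$$
over $q\in C$. Comparison with $q^*$ gives
$$\|q^\circ_\perp\|\le\|q^*_\perp\|,\qquad\|q^\circ_E-q^*_E\|\le3\beta t .$$
The first order optimality condition says that $q^\circ=\Pi_C(a^\circ)$, where
$$a^\circ=q_E^*-(\beta^{-2}-1)(q^\circ_E-q^*_E)\in E.$$
As $\|a^\circ\|\le6t/\beta$, some $a\in\mathcal N_t$ lies within $\beta t$ of $a^\circ$. Let $(b,v)$ be the output of PROBE for $D$ and $a$. Since $\Pi_C$ is non-expansive, $\|v-b-q^\circ\|\le2\beta t$.

*A contraction.* If $q^\circ_\perp=q^*_\perp$, let $G=I$. Otherwise put
$$u=q^*_\perp-q^\circ_\perp,\qquad h=u/\|u\|,\qquad\theta=\|u\|^2/\langle u,q^*_\perp\rangle,\qquad G=I-\theta hh^T .$$
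The inequality $\|q^\circ_\perp\|\le\|q^*_\perp\|$ gives $0<\theta\le2$. Thus $G$ has operator norm at most $1$, fixes $E$, and maps $q^*_\perp$ to $q^\circ_\perp$. It follows that $\|v-b-Gq^*\|\le5\beta t$. By (4), we also have $\|A-AG\|\le4\beta t$.

*A subspace through $v$.* Since $b-b^*\in\beta Z$, we can write $b-b^*=B^Tc$ with $\|c\|_{z'}\le\beta$. Let $s=v^*+B^{*T}c\in S^*$. Then $\langle f,s\rangle\ge1-\beta$ and
$$s=b+q^*+(B^*-B)^Tc .$$
Because $Gb=b$, inequality (5) shows that $e:=v-Gs$ has norm at most $8\beta t$. Define a linear map on $S^*$ by
$$T(x)=Gx+\frac{\langle f,x\rangle}{\langle f,s\rangle}\,e .$$
Its image has dimension at most $k$ and contains $T(s)=v$. If $v=0$, the dimension is below $k$. Approximating each $p_i$ by $T(\Pi_{S^*}p_i)$ gives
$$F(v)^{1/z}\le\|A-AG\|+\|(A-B^*)G\|+\frac{\|B^*f\|_z\,\|e\|}{1-\beta}\le4\beta t+\mathrm{opt}^{1/z}+9\beta t.\qquad\square$$

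**Algorithm 2** $\mathrm{POWERFIT}(A,L,k,z,\varepsilon,\delta)$

1. Apply the reduction of Section 4.1. Compute $U$, $E$ and $\mathcal D$.
2. For every $t=2^{-j}\|A\|$ with $0\le j\le\lceil\log_2(4/\delta)\rceil$, every $D\in\mathcal D$, and every $a\in\mathcal N_t$, obtain a candidate from $\mathrm{PROBE}(D,a,\beta t)$.
3. For each candidate $v$, use (T2) to find an admissible subspace of cost at most $(1+\beta)F(v)$.
4. Map the cheapest of these subspaces back to the original instance. Apply Lemma 2.2 with $\gamma$ a small constant multiple of $\delta$.

**Theorem 4.2.** *Fix $z\ge1$. Let $L$ be a closed convex cone, $k\ge1$, and $0<\varepsilon\le1/2$. Then:*

*(i) With probability at least $9/10$, Algorithm 2 returns a $(1+\varepsilon,\delta)$-approximation.*

*(ii) It makes $(1/\varepsilon)^{O(k+\varepsilon^{-\max(2,z)})}\log^2(1/\delta)$ calls.*

*(iii) It runs in time $n(d+\log n)\,2^{\mathrm{poly}(k/\varepsilon)}\log^2(1/\delta)$.*

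*Proof.* Consider the smallest $t$ in Step 2 with $t\ge\mathrm{opt}^{1/z}$. If $t\le2\,\mathrm{opt}^{1/z}$, Lemma 4.1 gives a candidate with $F(v)\le(1+26\beta)^z\,\mathrm{opt}$. Otherwise $t$ is the last value tried, and the lemma gives $F(v)\le(2t)^z\le\delta\|A\|^z/2$. The other steps lose a factor $1+O(\beta)$ and a small fraction of $\delta\|A\|^z$. Only two runs of (T2) need to succeed: the one for $U$ and the one for this candidate. This proves (i).

There are $(1/\beta)^{O(k+\beta^{-\bar z})}\log(1/\delta)$ probes, and each makes $O(k^2\log(k/(\beta\delta)))$ calls. This proves (ii). Claim (iii) follows from the time bounds in (T2) and Section 4.2. □

## 5. LOWER BOUNDS

One construction gives both lower bounds. Let $m\ge1$ and $N=m+k-1$, and work in $\mathbb R\times\mathbb R^N$.

As data we take the standard Gaussian measure on $\{0\}\times\mathbb R^N$, with sums replaced by expectations. Quantizing this measure in $L_z$ and scaling the resulting points gives finite matrices whose costs converge to the Gaussian costs, uniformly over all subspaces. The strict inequalities below therefore also hold for a finite input.

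For independent standard Gaussians $\zeta_i$, define the increasing function
$$h(s)=\mathbb E\,(s\zeta_1^2+\zeta_2^2+\dots+\zeta_m^2)^{z/2}.$$

**Lemma 5.1.** *The least cost of a $k$-subspace containing $(1,y)$ is $h(1/(1+\|y\|^2))$.*

*Proof.* Such a subspace $S$ meets $\{0\}\times\mathbb R^N$ in a $(k-1)$-subspace $S_0$. It is spanned by $S_0$ and a unit vector $(\sqrt s,\sqrt{1-s}\,u)$, where $u\perp S_0$ is a unit vector. By rotation invariance its cost is $h(s)$. Here $s=\|\Pi_S(1,0)\|^2\ge1/(1+\|y\|^2)$, with equality when $S_0\perp y$. □

For $M>0$, $0<\rho<1$, and a unit vector $w\in\mathbb R^N$, define
$$L_0=\{(s,y):\|y\|\le\rho Ms\},\qquad L_w=L_0+\mathbb R_{\ge0}\,(1,Mw).$$
These cones are closed, convex and full-dimensional, and they share an interior ball. We say that a subspace *meets* a cone if they have a non-zero vector in common.

**Lemma 5.2.** *Let $w$ be uniformly random. An algorithm that makes at most $Q$ calls to $\Pi_{L_w}$ outputs a subspace that meets $L_w$ but not $L_0$ with probability at most $(Q+1)(1-\rho^2)^{(N-1)/2}$.*

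*Proof.* Let $\nu=(\nu_0,\nu')\neq0$ lie in the polar cone of $L_0$, so that $\nu_0\le-\rho M\|\nu'\|$. By (T3), the event $\langle\nu,(1,Mw)\rangle\ge0$ has probability at most $(1-\rho^2)^{(N-1)/2}$.

Fix the random bits of the algorithm and run it on $L_0$. For each query $x$, the vector $\nu=x-\Pi_{L_0}(x)$ lies in the polar cone. If $\langle\nu,(1,Mw)\rangle\le0$, then $\Pi_{L_w}(x)=\Pi_{L_0}(x)$. So, outside $Q$ events of the above kind, the run on $L_w$ is identical and has the same output $S$.

Suppose that $S$ does not meet $L_0$. Separating $S$ from a compact base of $L_0$ gives a vector $\nu\perp S$ whose inner product with every point of $L_0\setminus\{0\}$ is negative. Then $S$ can meet $L_w$ only if $\langle\nu,(1,Mw)\rangle\ge0$, which is one more such event. □

**Theorem 5.3.** *For every $z\ge1$ there are constants $C,\varepsilon_0>0$ such that the following holds. Consider randomized algorithms that succeed with probability at least $1/2$ on every input and every full-dimensional closed convex cone.*

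*(i) Let $\alpha>1$, $0<\varepsilon\le1/2$, and $\delta\le(\varepsilon/(k\alpha))^C$. Already in dimension $k+1$, an $(\alpha/(1+\varepsilon),\delta)$-approximation requires at least*
$$\tfrac12\,(1-\alpha^{-2/z})^{-(k-1)/2}-1\quad\text{calls.}$$

*(ii) Let $\varepsilon\le\varepsilon_0$ and $\delta\le(\varepsilon/k)^C$. For every $k\ge1$, a $(1+\varepsilon,\delta)$-approximation requires $2^{\Omega(1/\varepsilon)}$ calls.*

*Proof.* Put $h_1=h(1/(1+M^2))$ and $h_0=h(1/(1+\rho^2M^2))$. By Lemma 5.1, the optimum for $L_w$ is at most $h_1$, while every subspace of dimension at most $k$ that meets $L_0$ costs at least $h_0$. If the guarantee forces a cost below $h_0$, Lemma 5.2 gives
$$Q+1\ge\tfrac12(1-\rho^2)^{-(N-1)/2}.$$

We have $\|A\|^z\le N^z\,\mathbb E|\zeta_1|^z$ and $h_1\ge(1+M^2)^{-z/2}\,\mathbb E|\zeta_1|^z$. For both parameter choices below, a large enough $C$ therefore ensures $\delta\|A\|^z\le\varepsilon h_1/4$.

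(i) Take $m=1$, $\rho=\alpha^{-1/z}$ and $\rho^2M^2=4z/\varepsilon$. Then
$$\frac{h_0}{h_1}=\Big(\frac{1+M^2}{1+\rho^2M^2}\Big)^{z/2}\ge\alpha e^{-\varepsilon/8}>\frac\alpha{1+\varepsilon}+\frac\varepsilon4 .$$

(ii) Take $M=1$, $\rho=1/2$ and $m=\lfloor2^{-z}/(10\varepsilon)\rfloor$. Let $\chi=\sum_{i\le m}\zeta_i^2$. For $s\in[\frac12,1]$, the sum in the definition of $h$ lies in $[\chi/2,\chi]$. By symmetry, $\mathbb E[\zeta_1^2\chi^{z/2-1}]=h(1)/m$. Hence $h'(s)\ge2^{-z}h(1)/m$ on this interval, and
$$\frac{h_0}{h_1}=\frac{h(4/5)}{h(1/2)}\ge1+\frac{0.3\cdot2^{-z}}m\ge1+3\varepsilon .$$
Thus $Q+1\ge\frac12(4/3)^{(m-1)/2}$. □

Part (i) with $\alpha=(1+\varepsilon)^2$ and part (ii) together give $\ln Q=\Omega(k\ln(1/\varepsilon)+1/\varepsilon)$ for small $\varepsilon$. This matches Theorem 3.6(i).

For the exact rate, let $z=2$ and fix $\alpha>1$. Apply Theorem 3.6(ii) with $\alpha/(1+\varepsilon)$ in place of $\alpha$, and Theorem 5.3(i) with $(1+\varepsilon)\alpha$ in place of $\alpha$. Letting $k\to\infty$ and then $\varepsilon\to0$ shows that the optimal number of calls is $(\alpha/(\alpha-1))^{k/2+o(k)}$.

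## 6. NON-CONVEX CONES

Now let $L$ be any closed cone, such as the set of vectors with at most $s$ non-zero entries. A call returns an arbitrary nearest point of $L$, and one unit vector $v_0\in L$ is given.

**Theorem 6.1.** *For arbitrary closed cones and success probability $1/2$:*

*(i) If $k=1$ and $1\le z\le2$, then for every $0<\varepsilon\le1/2$ a $(1+\varepsilon)$-approximation with no additive error can be found with $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ non-adaptive calls.*

*(ii) If $k=1$ and $z>2$, there are $\varepsilon,\delta>0$, depending only on $z$, for which a $(1+\varepsilon,\delta)$-approximation requires $2^{\Omega(d)}$ calls.*

*(iii) If $k\ge2$, $z\ge1$, $d\ge2k+2$ and $\delta<(k+1)^{-z/2}$, then an $(\alpha,\delta)$-approximation requires $2^{\Omega(d)}$ calls for every finite $\alpha$.*

*Proof of (i).* We combine the majorization behind iteratively reweighted least squares with Maurey's sampling argument [17]. By passing to a strong coreset, assume that $n=\mathrm{poly}(1/\varepsilon)$ and that all rows are non-zero. Put $u_i=p_i/\|p_i\|$ and $N=\lceil\varepsilon^{-2}\rceil$.

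Query every sum of at most $N$ vectors $\pm u_i$. Return the best line spanned by a non-zero answer or by $v_0$. This takes at most $(2n+1)^N$ calls.

If $\mathrm{opt}=0$, one of the queries $\pm u_1$ succeeds. Otherwise let $v^*\in L$ be an optimal unit vector, and choose signs so that $c_i=\langle u_i,v^*\rangle\ge0$. Choose $\xi>0$ with $\xi^{z/2}\|A\|^z\le\varepsilon\cdot\mathrm{opt}$, and put
$$w_i=\|p_i\|^z(1-c_i^2+\xi)^{z/2-1},\qquad W=\sum_iw_i,\qquad y=\frac1W\sum_iw_ic_iu_i .$$
The function $s^{z/2}$ is concave and subadditive, and $c_i^2-\langle u_i,v\rangle^2\le2c_i\langle u_i,v^*-v\rangle$. Hence every unit vector $v$ satisfies
$$\mathrm{cost}(\mathrm{Sp}(v))\le(1+\varepsilon)\,\mathrm{opt}+zW\langle y,v^*-v\rangle.\tag{6}$$

Draw $i$ with probability $w_i/W$. Then set $Y=u_i$ with probability $c_i$, and $Y=0$ otherwise. We have $\mathbb EY=y$ and
$$\sigma^2:=\mathbb E\|Y-v^*\|^2=\frac1W\sum_iw_i(1-c_i)(1+2c_i)\le\frac{2\,\mathrm{opt}}W .$$
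Some average $y'$ of $N$ outcomes of $Y$ satisfies $\|y'-y\|\le\sigma/\sqrt N$. In particular $\|y'-v^*\|\le2\sigma$.

If $y'\ne0$, then $\langle y',v^*\rangle>0$. The answer to the query $Ny'$, once normalized, is then a maximizer $v$ of $\langle y',\cdot\rangle$ over the unit vectors of $L$. If $y'=0$, then $v=v_0$ is such a maximizer. In both cases $\|v-y'\|\le\|v^*-y'\|$, so $\|v-v^*\|\le4\sigma$. Therefore
$$\langle y,v^*-v\rangle\le\langle y-y',v^*-v\rangle\le4\sigma^2/\sqrt N .$$
By (6), the cost of $\mathrm{Sp}(v)$ is at most $(1+17\varepsilon)\,\mathrm{opt}$. Rescaling $\varepsilon$ proves (i). □

*Proof of (ii) and (iii).* Write $\mathbb R^d=\mathbb R^m\times\mathbb R^N$ with $N>k$. Let $u_1,\dots,u_J\in\mathbb R^m$ have a common norm $\sqrt{1-\rho^2}$, where $0<\rho<1$, and let $u^*$ be their average. Let $L_0$ consist of the rays through all unit vectors of the form $(u_j,y)$. For a random unit vector $w\in\mathbb R^N$, obtain $L_w$ by adding the two hidden rays through $(u^*,\pm\sqrt{1-\|u^*\|^2}\,w)$.

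For a query $(x,y)$, the largest inner product with a unit vector of $L_0$ is
$$\max_j\langle x,u_j\rangle+\rho\|y\|\ge\langle x,u^*\rangle+\rho\|y\| .$$
So an answer for $L_0$ is also valid for $L_w$, unless $|\langle y,w\rangle|>\rho\|y\|$. By (T3), a run of $Q$ calls can be answered exactly as for $L_0$, except with probability $2Q(1-\rho^2)^{(N-1)/2}$. The output of that run does not depend on $w$, so it contains a hidden ray with probability zero. It remains to choose inputs on which a hidden ray is required.

For (ii), take $m=2$ and the two rows $(1,\pm\gamma,0)$. Choose $0<a<1$ and $\gamma>0$ with $(z-1)a^2>1+\gamma^2$, which is possible since $z>2$. The function $\varphi(x)=(1+\gamma^2-x^2)^{z/2}$ then has $\varphi''(a)>0$. Let $u_1,u_2=(a,\pm s)$ for a small $s>0$. Every line of $L_0$ costs $\varphi(a+\gamma s)+\varphi(a-\gamma s)$. This exceeds the cost $2\varphi(a)$ of a hidden line by an amount that depends only on $z$.

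For (iii), take $m=k+1$, $u_j=e_j/2$ for $1\le j\le k+1$, and the single row $(u^*,0)$. The span of the two hidden rays contains this row, so $\mathrm{opt}=0$. Any $k$ vectors of $L_0$ all vanish on some one of the first $k+1$ coordinates. Their span therefore costs at least $(k+1)^{-z/2}\|A\|^z$. □

## 7. CONCLUSION

For every convex cone, rank and power, the $(L,k,z)$-subspace problem reduces to a number of projections that is independent of the size of the data. For squared distances we found the order of the exponent at high accuracy, and the exact exponential rate for every fixed ratio. Without convexity, such a reduction exists only for $k=1$ and $z\le2$.

Two questions remain. For $z\ne2$ and $k$ much smaller than $\varepsilon^{-\max(2,z)}$, our upper and lower bounds differ in their dependence on $\varepsilon$. Also, our lower bounds concern cones given by an oracle, so explicit cones such as the orthant may admit a smaller base than $\sqrt{\alpha/(\alpha-1)}$. Hardness results for unconstrained fitting with $z\neq2$ [5, 7] do not settle either question.
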